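# Uniform regularity of the Burer-Monteiro factorization for random semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence rates for nonconvex augmented Lagrangian methods rest on uniform regularity, a quantitative counterpart of Slater's condition. We determine the size of the regularity constant for the Burer-Monteiro factorization of a Gaussian semidefinite program, to leading exponential order and at every rank. For $d\times d$ matrices, $m=O(d)$ constraints and rank $r$, let $\Lambda=2^m\binom{dr_*}{m}$ with $r_*=\min(r,\lfloor\sqrt{2m}\rfloor)$. With high probability, the convex program satisfies Slater's condition with a constant margin. The regularity constant of its factorization, however, is $\Lambda^{-1/4+o(1)}$, and it drops to zero once the feasibility gap reaches $\Lambda^{-1/2+o(1)}$. Both quantities are exponentially small and deteriorate as the rank grows. Given a Slater point, we also show that adding one small second-order cone to the factorization restores a dimension-free constant.

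**Keywords** Augmented Lagrangian · Constraint qualification · Burer-Monteiro factorization · Random matrices

## 1 Introduction

We consider the semidefinite program (SDP)

$$\begin{cases}\min\limits_{X\in\mathbb S^d}\ \langle C,X\rangle\\ \mathcal B(X)=b,\quad X\succeq0,\end{cases}\tag{1}$$

where $\mathbb S^d$ is the space of symmetric $d\times d$ matrices and $\mathcal B$ is linear. Its Burer-Monteiro factorization [6] is

$$\begin{cases}\min\limits_{U\in\mathbb R^{d\times r}}\ \langle C,UU^\top\rangle\\ A(U):=\mathcal B(UU^\top)-b=0.\end{cases}\tag{2}$$

Problem (2) is the motivating application of the linearized augmented Lagrangian framework in [1] and of its inexact counterpart in [17]. Their rates depend polynomially on $1/\nu$, where the regularity constant $\nu$ measures how far the Jacobian $\mathrm DA$ is from losing rank near the feasible set. The condition $\nu>0$ is proposed in [1] as the nonconvex analogue of Slater's condition.

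Since (1) and (2) describe the same problem, the analogy can be tested. *If (1) satisfies Slater's condition with a wide margin, how regular is (2)?* For generic data, $\mathrm DA$ has full rank on the feasible set [7], but this says nothing about the size of $\nu$. We answer the question in the following model.

**Vignette: a Gaussian SDP.** Let $B_1,\dots,B_m$ be independent standard Gaussian vectors of $\mathbb S^d$, equipped with the Frobenius inner product. Set $B(X)=(\langle B_i,X\rangle)_{i\le m}$ and impose $\operatorname{tr}X=1$ and $B(X)=0$. Then

$$A(U)=\big(\|U\|^2-1,\ B(UU^\top)\big)\in\mathbb R^{1+m}.\tag{3}$$

We fix $c\in(0,1)$ and let $d\to\infty$ with

$$\log^3d\le m\le d/c,\qquad 1\le r\le d,\qquad m\le(1-c)dr.\tag{4}$$

The last condition says that (2) has more unknowns than equations. The answer is governed by the number

$$\Lambda:=2^m\binom{dr_*}{m},\qquad r_*:=\min\big(r,\lfloor\sqrt{2m}\rfloor\big).\tag{5}$$

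**Contributions.** We prove that, with high probability, the regularity constant on the feasible set is $\Lambda^{-1/4+o(1)}$. It keeps this size up to a feasibility gap of $\Lambda^{-1/2+o(1)}$, where infeasible stationary points of $\|A\|^2$ appear and the constant vanishes (Theorem 1). Both exponents come with matching upper and lower bounds.

For example, take $m=d$ and any rank $r\ge\sqrt{2d}$, the range in which the usual landscape guarantees are stated. The regularity constant is then $d^{-(1+o(1))d/8}$, although the Slater margin is at least $1/2$.

We also give a modified factorization that does inherit uniform regularity from Slater's condition, for every SDP and every rank (Theorem 2). For the Gaussian SDP, its regularity constant is at least $1/18$.

## 2 Preliminaries

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\eta_{\min}$ is the smallest singular value. The orthogonal projection onto a subspace $E$ is $P_E$. We view $B$ as a standard Gaussian vector of $\mathbb R^m\otimes\mathbb S^d$ and write $B^*(v)=\sum_iv_iB_i$.

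An event holds with high probability (w.h.p.) if its probability tends to one. For instance, $\|B\|\le d^2$ w.h.p. Implied constants may depend on $c$, and $\mathrm{poly}$ denotes a factor $d^{O(1)}$. By (4), $\mathrm{poly}=\Lambda^{o(1)}$.

**Critical points.** For nonzero $v\in\mathbb R^m$ and $U\in\mathbb R^{d\times\ell}$, let

$$\varphi(v,U)=\frac{\langle v,B(UU^\top)\rangle}{\|v\|\,\|U\|^2}.$$

We call $p=(v,U)$ a *unit pair* if $\|v\|=\|U\|=1$. Near unit pairs, the first three derivatives of $\varphi$ are $O(\|B\|)$. At a unit pair,

$$\nabla\varphi=\big(B(UU^\top)-\varphi v,\ \ 2(B^*(v)U-\varphi U)\big).\tag{6}$$

The function $\varphi$ is invariant under positive scaling of either argument and under $U\mapsto UO$ for orthogonal $O$. Its gradient therefore lies in

$$\mathcal H_p=\{(w,Z):\ w\perp v,\ Z\perp U,\ U^\top Z\text{ is symmetric}\}.$$

Suppose that $U$ has rank $\ell$. Then $\mathcal H_p$ has dimension

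$$q=m+n+k-2,\qquad\text{where}\quad n=\ell(d-\ell),\quad k=\ell(\ell+1)/2.$$

The matrix components of $\mathcal H_p^\perp$ have the form $U(tI+\Omega)$ with $\Omega$ skew-symmetric, so

$$\|P_{\mathcal H_{p+h}}-P_{\mathcal H_p}\|_{\rm op}=O\big(\|h\|/\eta_{\min}(U)\big).\tag{7}$$

We write $H_p$ for the compression of $\nabla^2\varphi(p)$ to $\mathcal H_p$.

**Distribution at a fixed pair.** Fix a unit pair $p$ of rank $\ell$ and set

$$E_p=\mathbb R^m\otimes UU^\top+v\otimes\mathcal T,\qquad\mathcal T=\{UZ^\top+ZU^\top:Z\in\mathbb R^{d\times\ell}\}.\tag{8}$$

Split $B=B^\circ+B^1$ into independent parts, with $B^1=P_{E_p}B$. By (6), the vector $(\varphi,\nabla\varphi)(p)\in\mathbb R\times\mathcal H_p$ is an invertible linear function of $B^1$.

After rotations, $v=e_1$, the upper $\ell\times\ell$ block of $U$ is $\operatorname{diag}(\eta_j)$, and its lower block is zero. Put $\mu_j=\eta_j^2$, so that $\sum_j\mu_j=1$. Each $B_iU$ is Gaussian in $\{Z:U^\top Z\text{ symmetric}\}$, and its covariance $\Gamma$ has the eigenvalues

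$$\frac{\mu_i+\mu_j}2\ \ (i\le j)\ \text{ on the upper block},\qquad\frac{\mu_j}2\ \ (d-\ell\text{ times each})\ \text{ on the lower block}.\tag{9}$$

When $B=B^\circ$, the numerator of $\varphi$ vanishes to second order at $p$. Ordering the variables as $(Z,w)$, we get $H_p=2H^\circ$ with

$$H^\circ=\begin{pmatrix}T&Y\\Y^\top&0\end{pmatrix}.\tag{10}$$

Here $T$ is zero on the upper block. On the lower block it is left multiplication by the lower right corner $G$ of $B_1$, which is standard Gaussian in $\mathbb S^{d-\ell}$.

The $m-1$ columns of $Y$ are independent of $G$ and of each other. Each is distributed as $B_iU$ conditioned on $\langle B_iU,U\rangle=0$. Their covariance $\Gamma^\circ\preceq\Gamma$ is block diagonal and equals $\Gamma$ on the lower block. In particular, it commutes with $T$.

**Technical lemmas.** Two estimates control the determinant of (10). They are proved in Appendices C and D.

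**Lemma 1 (Bordered determinants)** *Let $T$ and $\Gamma\succeq0$ be commuting symmetric matrices, and let $Y$ have $m$ independent $\mathcal N(0,\Gamma)$ columns. For $\xi\in\mathbb R$ and $x>0$,*

$$\mathbb E\left|\det\left(\begin{pmatrix}T&Y\\Y^\top&0\end{pmatrix}+\xi I\right)\right|\le(m+1)!\,x^{-m}e^{|\xi|x}\max_{\zeta\in\mathbb C,\ |\zeta|=x}|\det(T+\xi I+\zeta\Gamma)|.$$

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Its logarithmic potential is given by the classical formula

$$\int\log|z-s|\,\mathrm{sc}(ds)=-\log|w|+\tfrac12\operatorname{Re}w^2,\qquad z=w+1/w,\quad 0<|w|\le1.\tag{11}$$

Let $u(y)$ be this potential at $z=\mathrm iy$, for $y\ge0$. Then $u(0)=-1/2$ and $u'(y)=(\sqrt{y^2+4}-y)/2$. Thus $u$ is increasing, concave and 1-Lipschitz.

**Lemma 2 (High moments)** *Let $G$ be standard Gaussian in $\mathbb S^N$. Uniformly over $z\in\mathbb C$ and integers $1\le\ell\le N^{2/3}$, as $N\to\infty$,*

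$$\mathbb E\big|\det(\sqrt{2/N}\,G-zI)\big|^\ell\le\exp\Big(N\ell\,u(|z|)+\frac{\ell^2}2\log\frac N\ell+O(\ell^2+\ell\log N)\Big).$$

## 3 Uniform Regularity

We use the following form of [1, Definition 2].

**Definition 1 (Regularity constant)** Consider the constraints $A(x)=0$ and $x\in\mathcal K$, where $\mathcal K$ is closed and convex with normal cone $N_{\mathcal K}$. For $\rho\ge0$, let

$$\nu(\rho,\rho')=\inf\Big\{\operatorname{dist}\big(-\mathrm DA(x)^\top v,N_{\mathcal K}(x)\big):\ \|v\|=1,\ x\in\mathcal K,\ \|A(x)\|\le\rho,\ \|x\|\le\rho'\Big\},$$

and write $\nu(\rho)=\nu(\rho,\infty)$.

For (2), the set $\mathcal K$ is the whole space. Then $\nu(\rho)$ is the infimum of $\eta_{\min}(\mathrm DA(U)^\top)$ over $\|A(U)\|\le\rho$.

**Choice of region.** The minimum in [1] ranges over an entire ball, which for (2) contains the singular point $U=0$. The analysis there only needs the condition at nearly feasible points, so we restrict to those. We also omit the optional projection onto a subspace. Both choices can only increase $\nu$.

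**Polyak-Łojasiewicz form.** The condition in [11,17] only tests the direction $v=A(U)/\|A(U)\|$. For $\rho>0$, this gives the constant

$$\nu_{\rm PL}(\rho)=\inf_{0<\|A(U)\|\le\rho}\frac{\|\mathrm DA(U)^\top A(U)\|}{\|A(U)\|}.$$

If $\nu(0)>0$, then

$$\nu(\rho)\le\nu_{\rm PL}(\rho)\le\nu(0).\tag{12}$$

To see the second inequality, approach a feasible point along the right singular vector for the smallest singular value of $\mathrm DA$.

**The convex problem.** Before factorization, the Gaussian SDP is well conditioned. The next result is proved in Appendix E.

**Proposition 1** *Assume (4) and let $\mathcal B(X)=(\operatorname{tr}X,B(X))$. W.h.p., there are a feasible $X_0\succeq I/(2d)$ and a linear right inverse $R$ of $\mathcal B$ such that $X_0+Rw\succeq0$ whenever $\|w\|\le1/2$.*

In particular, the SDP remains feasible under every perturbation of $b$ of norm at most $1/2$.

## 4 Regularity of the Factorized Problem

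A feasible point with a singular Jacobian corresponds to a critical point of $\varphi$ with critical value zero. We therefore study how close $\varphi$ comes to having such a point. A first-moment argument, given in Appendix F, provides one direction.

**Lemma 3** *Assume (4), fix $\delta\in(0,1)$, and let $\epsilon=\Lambda^{-1/4-\delta}$. W.h.p., no unit pair with $U\in\mathbb R^{d\times r}$ satisfies both $\|B^*(v)U\|\le\epsilon$ and $\|B(UU^\top)\|\le\epsilon^2$.*

For the other direction, we plant a nearly critical pair and show that the planting cannot be detected. Draw independently

- a uniform unit vector $v\in\mathbb R^m$,
- a uniform matrix $W\in\mathbb R^{d\times r}$ with orthonormal columns,
- a uniform traceless $M_0\in\mathbb S^r$ with $\|M_0\|\le d^{-4}$.

Set $M=(I+M_0)/\|I+M_0\|$, $U=WM^{1/2}/\sqrt{\operatorname{tr}M}$ and $p=(v,U)$. The *planted law* $\mathbb Q_\epsilon$ is the law of $B$ when, conditionally on $p$, it is centered Gaussian with covariance $I-(1-\epsilon^2)P_{E_p}$. The next two lemmas are proved in Appendices G and H.

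**Lemma 4** *Assume (4) and $r^2\log d=o(m)$. Fix $\delta\in(0,1/2)$ and let $\epsilon=\Lambda^{-1/2+\delta}$. Then the total variation distance between $\mathbb Q_\epsilon$ and the standard Gaussian law tends to zero.*

**Lemma 5** *In the setting of Lemma 4, the following hold w.h.p. under $\mathbb Q_\epsilon$.*

1. *The function $\varphi$ has a critical point with $|\varphi|\le\mathrm{poly}\cdot\epsilon$.*
2. *Some unit pair $(v,U')$ satisfies $B(U'U'^\top)=0$ and $\|B^*(v)U'\|\le\mathrm{poly}\cdot\sqrt\epsilon$.*

These lemmas yield our main result, proved in Appendix A.

**Theorem 1 (Regularity of the factorization)** *Consider the constraints (3) in the regime (4), and fix $\delta\in(0,1/4)$. The following hold w.h.p.*

1. *For every $0\le\rho\le\Lambda^{-1/2-\delta}$,*
$$\Lambda^{-1/4-\delta}\le\nu(\rho)\le\Lambda^{-1/4+\delta}.$$
2. *There is $U\in\mathbb R^{d\times r}$ such that*
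$$\mathrm DA(U)^\top A(U)=0,\qquad0<\|A(U)\|\le\Lambda^{-1/2+\delta}.$$
*Consequently, $\nu(\rho)=0$ for every $\rho\ge\Lambda^{-1/2+\delta}$.*

*For $\rho>0$, the same conclusions hold for $\nu_{\rm PL}(\rho)$.*

**Effect of the rank.** Increasing the rank is the usual remedy for spurious local minima. It harms regularity, until the effect saturates at ranks of order $\sqrt m$. For $m=d$, Theorem 1 gives the following values, up to a factor $1+o(1)$ in the exponents.

| Rank | $\nu(0)$ | Gap at which $\nu$ vanishes |
|---|---|---|
| $r=2$ | $2^{-3d/4}$ | $2^{-3d/2}$ |
| $r=\lceil d^a\rceil$, $0<a\le1/2$ | $d^{-ad/4}$ | $d^{-ad/2}$ |
| $\sqrt d\le r\le d$ | $d^{-d/8}$ | $d^{-d/4}$ |

**Complexity bounds.** On these instances, a guarantee that assumes regularity on $\{\|A\|\le\rho\}$ does not apply for any inverse-polynomial $\rho$. When $\rho$ is small enough for it to apply, each factor $1/\nu$ in the bound is exponential in $m$.

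Theorem 1 is not a lower bound on running time, since an algorithm may never visit the irregular points. It shows that a polynomial bound for these instances cannot be obtained by verifying regularity on a neighborhood of the feasible set.

## 5 A Regular Factorization

Return to a general SDP (1), with $\mathcal B:\mathbb S^d\to\mathbb R^{m'}$ surjective. Let $X_0\succ0$ be feasible and let $R$ be a linear right inverse of $\mathcal B$. Choose $\sigma>0$ such that $X_0+Rw\succeq0$ whenever $\|w\|\le\sigma$. Substituting $X=UU^\top+tX_0+Rw$ leads to

$$\begin{cases}\min\limits_{U,t,w}\ \langle C,UU^\top\rangle+t\langle C,X_0\rangle+\langle R^*C,w\rangle\\ A(U,t,w):=\mathcal B(UU^\top)+(t-1)b+w=0,\quad\|w\|\le\sigma t.\end{cases}\tag{13}$$

The last constraint defines the set $\mathcal K$, whose projection has a closed form. Problem (13) thus fits the template of [1], with only $m'+1$ more variables than (2). The next result is proved in Appendix B.

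**Theorem 2 (Regularity from Slater's condition)** *Every feasible point of (13) gives a feasible point of (1) with the same cost. If (1) has a solution and $r(r+1)/2\ge m'$, the optimal values agree. For every $r$ and $\rho<\sigma$, problem (13) satisfies*

$$\nu(\rho,\rho')\ge\frac{\sigma-\rho}{\rho'+1+\sigma}.$$

*For the Gaussian SDP in the regime (4), with $X_0,R$ from Proposition 1 and $\sigma=1/2$, we have $\nu(1/4)\ge1/18$ w.h.p.*

The price of (13) is that a Slater point and a valid margin $\sigma$ must be known.

## 6 Related Works

Boumal, Voroninski and Bandeira [5] identify full rank of $\mathrm DA$ on the feasible sets of (2) with primal nondegeneracy of all feasible points of (1). Cifuentes [7] shows that it holds generically. These statements are qualitative.

The closest work is that of Cifuentes and Moitra [8]. Their algorithm for the constrained problem assumes a lower bound on $\eta_{\min}(\mathrm DA)$ over $\{\|A\|\le\rho\}$, and they remark that this can only be guaranteed for very small $\rho$. Theorem 1 determines both parameters in the Gaussian model. We are not aware of an earlier determination of either one.

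Among recent works, Goyens and Grapiglia [11] analyze penalty methods under the Polyak-Łojasiewicz form of the condition. Zuo, Lin, Liu and Xu [19] compare such conditions with classical constraint qualifications. Ding [10] studies growth exponents of overparameterized factorizations near their solutions.

For $r=1$, our question concerns the conditioning of a system of Gaussian quadrics. Cucker, Krick, Malajovich and Wschebor [9] bound from above the condition number of square Gaussian polynomial systems. Subag [18] proves concentration of the size of the zero set by a second-moment argument, and Appendix G uses a similar division according to the overlap of two points. For $r\ge2$, the quadrics $B_i\otimes I_r$ fall outside these models, since they have a continuous symmetry and strata of lower rank.

Several of our tools are borrowed. Comparing a planted law with a Gaussian one through a second moment is standard, see for example [14]. Lemma 2 extends to high moments the device of absorbing a determinant into a larger Gaussian ensemble [2,12]. Theorem 2 adapts the classical idea of restoring feasibility by mixing with a Slater point [16], and factorizations that retain a convex block are studied in [7].

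## A Proof of Theorem 1

**Lower bound.** Let $\epsilon_0=\Lambda^{-1/4-\delta/2}$ and suppose that $\nu(\epsilon_0^2)<\epsilon_0$. Then there are $U$ and a unit vector $(v_0,v)$ with

$$\|A(U)\|\le\epsilon_0^2,\qquad2\|(v_0I+B^*(v))U\|\le\epsilon_0.$$

Taking the inner product with $U$ gives $|v_0|\le\epsilon_0$ for large $d$. After normalizing $v$ and $U$, we obtain a unit pair with $\|B^*(v)U\|\le3\epsilon_0$ and $\|B(UU^\top)\|\le2\epsilon_0^2$. W.h.p., Lemma 3 with $\delta/3$ excludes such a pair. Since $\nu$ is nonincreasing, the lower bound follows.

**Upper bounds.** Let $r'=\min(r,\lfloor\sqrt m/\log d\rfloor)$, and let $\Lambda'$ be the corresponding number in (5). The rank $r'$ satisfies the assumptions of Lemma 4. If $r'<r$, then

$$\log\Lambda'\ge\tfrac13m\log d,\qquad 0\le\log\Lambda-\log\Lambda'=O(m\log\log d).$$

In all cases, therefore, $\Lambda'=\Lambda^{1-o(1)}$.

Apply Lemmas 4 and 5 at rank $r'$ with $\delta/2$, and pad the resulting matrices with zero columns. The conclusions of Lemma 5 then hold w.h.p. under the standard Gaussian law. Its second conclusion gives $\nu(\rho)\le\nu(0)\le\Lambda^{-1/4+\delta}$.

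Its first conclusion and (6) give a unit pair with

$$B(UU^\top)=\varphi v,\qquad B^*(v)U=\varphi U,\qquad|\varphi|\le\Lambda^{-1/2+\delta}.$$

By Lemma 3, $\varphi\ne0$. For $U'=U/\sqrt{1+\varphi^2}$, we have

$$A(U')=\frac{\varphi}{1+\varphi^2}(-\varphi,v).$$

Thus $0<\|A(U')\|\le|\varphi|$, and $\mathrm DA(U')^\top A(U')$ is a multiple of $(B^*(v)-\varphi I)U=0$. This proves the second claim. The statements about $\nu_{\rm PL}$ follow from it and from (12). ∎

## B Proof of Theorem 2

On $\mathcal K$, the matrix $X=UU^\top+tX_0+Rw$ is positive semidefinite and satisfies $\mathcal B(X)-b=A(U,t,w)$. This proves the first claim.

The Barvinok-Pataki theorem [3,15] states that an extreme point of a set of positive semidefinite matrices defined by $m'$ linear equations has a rank $\ell$ with $\ell(\ell+1)/2\le m'$. Taking an optimal extreme point and $t=0$, $w=0$ proves the second claim.

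Now let $x=(U,t,w)$ and $v$ be as in Definition 1, and set

$$\Delta=(-U/2,\ 1-t,\ -\sigma v-w).$$

Then $x+\Delta\in\mathcal K$, $\|\Delta\|\le\rho'+1+\sigma$, and $\mathrm DA(x)\Delta=-A(x)-\sigma v$. For every $\xi\in N_{\mathcal K}(x)$, it follows that

$$\langle-\mathrm DA(x)^\top v-\xi,\Delta\rangle\ge\langle v,A(x)+\sigma v\rangle\ge\sigma-\rho.$$

The Cauchy-Schwarz inequality gives the bound on $\nu$.

For the Gaussian SDP with $\sigma=1/2$ and $\rho=1/4$, the trace coordinate of $A$ gives $\|U\|^2+t/2\le5/4$. Hence $\|x\|\le3$ automatically, and the bound equals $1/18$. ∎

## C Proof of Lemma 1

By continuity, assume that $T+\xi I$ is invertible. Diagonalize $T$ and $\Gamma$ together and put $t_a=\Gamma_{aa}/(T_{aa}+\xi)$. The determinant in question equals

$$\det(T+\xi I)\,\det\big(\xi I-J^\top\operatorname{diag}(t)J\big),$$

where $J$ has independent standard normal entries.

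First consider such a matrix $J$ with $j$ columns. By the Cauchy-Binet formula,

$$\det(J^\top\operatorname{diag}(t)J)=\sum_{|I|=j}\det(J_I)^2\prod_{a\in I}t_a,$$

where $J_I$ consists of the rows in $I$. Suppose that $|I\setminus I'|=s$. Applying Gram-Schmidt to the common rows first, and using $\mathbb E(\chi_i^2)^2=i(i+2)$, we find

$$\mathbb E\det(J_I)^2\det(J_{I'})^2=(s!)^2\prod_{i=s+1}^ji(i+2)=j!\,(j+2)!\int_0^1(1-y)y^s\,dy.$$

With $[z^jw^j]$ denoting a coefficient, this gives

$$\mathbb E\det(J^\top\operatorname{diag}(t)J)^2=j!\,(j+2)!\int_0^1(1-y)\,[z^jw^j]\prod_a\big(1+\sqrt y\,t_a(z+w)+t_a^2zw\big)\,dy.$$

For $z,w=xe^{\mathrm i(\alpha\pm\beta)}$, each factor equals $(1+t_a\zeta_+)(1+t_a\zeta_-)$, where $\zeta_\pm=xe^{\mathrm i(\alpha\pm\beta')}$ and $\cos\beta'=\sqrt y\cos\beta$. Cauchy's estimate and the Cauchy-Schwarz inequality now yield

$$\mathbb E|\det(J^\top\operatorname{diag}(t)J)|\le(j+1)!\,x^{-j}\max_{|\zeta|=x}\prod_a|1+t_a\zeta|.$$

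Finally, expand $\det(\xi I-J^\top\operatorname{diag}(t)J)$ in principal minors and use

$$\sum_{j=0}^m\binom mj|\xi|^{m-j}(j+1)!\,x^{-j}\le(m+1)!\,x^{-m}e^{|\xi|x}.\qquad∎$$

## D Proof of Lemma 2

Write $\hat G=\sqrt{2/N}\,G$ and let $V(t)=\prod_{i<j}|t_i-t_j|$. The eigenvalues of $\hat G$ have density proportional to $V(t)e^{-N\|t\|^2/4}$. Mehta's integral [13] reads

$$Z_j:=\int_{\mathbb R^j}V(t)e^{-N\|t\|^2/4}dt=\prod_{i=1}^j2\sqrt2\,(2/N)^{i/2}\,\Gamma(1+i/2),$$

where $\Gamma$ here is the gamma function. By Stirling's formula,

$$\mathbb E\int_{\mathbb R^\ell}V(t)e^{-N\|t\|^2/4}\prod_{j=1}^\ell|\det(\hat G-t_jI)|\,dt=\frac{Z_{N+\ell}}{Z_N}=e^{-N\ell/2+O(\ell^2+\ell\log N)}.\tag{14}$$

We bound the inner integral from below by Jensen's inequality. Write $z=w+1/w$ with $|w|\le1$, and set $\lambda=1-\ell/N$ and $w_1=\lambda w$. Let $\vartheta$ have the Poisson density of the unit disk at $w_1$, which is $O(N)$, and let $t=2\cos\vartheta$.

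For a real number $s=p+1/p$ with $|p|\le1$, the Poisson formula gives

$$\mathbb E\log|s-t|=\log\frac{|1-pw_1|\,|1-p\bar w_1|}{|p|}.$$

On the other hand, $|s-z|=|p-w|\,|1-pw|/|pw|$. We have $|p-w|\le|1-p\bar w|$, and $\lambda|1-a|^2\le|1-\lambda a|^2$ whenever $|a|\le1$. Hence

$$\log|s-z|\le\mathbb E\log|s-t|-\log|w_1|.$$

For an independent copy $t'$, the Poisson formula also gives

$$\mathbb E\log|t-t'|=\log\big(|1-w_1^2|(1-|w_1|^2)\big),\qquad\mathbb Et^2=2+2\operatorname{Re}w_1^2,$$

and $\mathbb E\log|2\sin\vartheta|=\log|1-w_1^2|\ge-\log N$.

Restrict the integral in (14) to $[-2,2]^\ell$, substitute $t_j=2\cos\vartheta_j$, and apply Jensen's inequality with independent copies of $\vartheta$. After taking the expectation over $G$, we obtain

$$\begin{aligned}\log\mathbb E|\det(\hat G-zI)|^\ell\le{}&N\ell\big(-\log|w|+\tfrac12\operatorname{Re}w^2\big)\\&-\binom\ell2\log\big(|1-w_1^2|(1-|w_1|^2)\big)+O(\ell^2+\ell\log N).\end{aligned}$$

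Replacing $w_1$ with $w$ in the first term has cost $O(\ell^2)$.

By (11) and symmetry, the first bracket equals $\frac12\int\log|z^2-s^2|\,\mathrm{sc}(ds)$. This is at most $u(|z|)$, with equality only for imaginary $z$. Moreover, $1-|w_1|^2\ge\ell/N$. The lemma follows when $|1-w^2|\ge1/2$.

On the compact set where $|1-w^2|\le1/2$, the point $z$ is never imaginary. The bracket is then below $u(|z|)$ by a positive constant. This gain absorbs the additional term $O(\ell^2\log N)=o(N\ell)$. ∎

## E Proof of Proposition 1

Since $m=O(d)$, standard Gaussian tail bounds and net arguments give, w.h.p.,

$$BB^*\succeq\frac{d^2}4I,\qquad\max_{\|v\|=1}\|B^*(v)\|_{\rm op}=O(\sqrt d),\qquad\|B(I)\|=O(d).$$

Thus $B^\dagger=B^*(BB^*)^{-1}$ satisfies $\|B^\dagger w\|_{\rm op}=O(d^{-3/2})\|w\|$. The matrix $I-B^\dagger B(I)$ lies in the kernel of $B$ and is within $O(d^{-1/2})$ of $I$ in the spectral norm. Let $X_0$ be this matrix divided by its trace, and define

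$$R(w_0,w)=(w_0-\operatorname{tr}B^\dagger w)X_0+B^\dagger w.$$

This is a right inverse of $\mathcal B$. If $\|(w_0,w)\|\le1/2$, then

$$X_0+R(w_0,w)\succeq\big(\tfrac12-o(1)\big)X_0-O(d^{-3/2})I\succeq0.\qquad∎$$

## F Proof of Lemma 3

Suppose that $\|B\|\le d^2$ and that a pair as in the lemma exists.

**Reducing the rank.** Consider the positive semidefinite matrices $X$ supported on the range of $U$ that have the same values of $\operatorname{tr}X$, $B(X)$ and $\langle B^*(v)^2,X\rangle$ as $UU^\top$. These are $m+2$ linear equations. By the Barvinok-Pataki theorem, stated in Appendix B, one such matrix has rank at most $r_*$.

Factor this matrix, delete the singular values of the factor below $d^{30}\epsilon$, and renormalize. For some $1\le\ell\le r_*$, we obtain a unit pair $p_0=(v,U_0)$ with $U_0\in\mathbb R^{d\times\ell}$ and

$$\eta_{\min}(U_0)\ge d^{30}\epsilon,\qquad|\varphi(p_0)|\le d^{63}\epsilon^2,\qquad\|\nabla\varphi(p_0)\|\le5\epsilon.\tag{15}$$

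Let $\pi_\ell$ be the probability that $\|B\|\le d^2$ and that such a pair exists. We use $n,k,q$ from Section 2, and note that $q\le d^2$. In this appendix, $\lesssim$ hides a factor $\exp(O(\ell^2+\ell\log d))$.

**From one pair to a set of positive volume.** Set $\tau=d^{-8}$ and $\epsilon_1=5q\epsilon$. The ellipsoid

$$\mathcal E=\{h\in\mathcal H_{p_0}:\|H_{p_0}h\|^2+\tau^2\|h\|^2\le\epsilon_1^2\}$$

has volume $\omega_q\epsilon_1^q/|\det(H_{p_0}+\mathrm i\tau I)|$, where $\omega_q$ is the volume of the unit ball of $\mathbb R^q$. Its radius is at most $d^{11}\epsilon\le d^{-19}\eta_{\min}(U_0)$.

Map $(w,Z)\in\mathcal E$ and $O\in\mathrm O(\ell)$ to the unit pair obtained by normalizing $(v+w,(U_0+Z)O)$. Let $\Omega$ be the image, and let $\mathcal V(U)$ be the volume of the orbit $U\,\mathrm O(\ell)$. We record three facts.

- The matrix $U_0^\top(U_0+Z)$ is symmetric positive definite, so the map is injective by uniqueness of the polar decomposition. Give $\mathrm O(\ell)$ the metric of the orbit of $U_0$. The differential of the map is then within $O(d^{-19})$ of an isometry. Hence $\operatorname{vol}\Omega\ge\frac12\mathcal V(U_0)\operatorname{vol}\mathcal E$, and $\mathcal V\le2\mathcal V(U_0)$ on $\Omega$.

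- By (7), the eigenvalues of $H_p$ vary by $O(d^{-17})\le\tau/q$ over $\Omega$. Thus $|\det(H_p+\mathrm i\tau I)|$ stays within a factor $e$ of its value at $p_0$.

- The projection of $\nabla\varphi(p_0+h)$ onto $\mathcal H_{p_0}$ is $\nabla\varphi(p_0)+H_{p_0}h+O(d^2\|h\|^2)$. Together with (7), (15) and Taylor's formula for $\varphi$, this shows that every pair in $\Omega$ satisfies

$$\eta_{\min}(U)\ge\tfrac12d^{30}\epsilon,\qquad|\varphi|\le d^{64}\epsilon^2,\qquad\|\nabla\varphi\|\le(1+2/q)\epsilon_1.\tag{16}$$

Integrating over all unit pairs with the surface measure, we conclude that

$$\int\mathbf 1_{(16)}\,\frac{|\det(H_p+\mathrm i\tau I)|}{\mathcal V(U)}\,dp\ge\frac{\omega_q\epsilon_1^q}{4e}.$$

For a fixed $p$, conditions (16) and (9) imply $\|B^1\|=O(d^{-28})$. We may therefore replace $H_p$ with $2H^\circ$ at the cost of another factor $e$, and $H^\circ$ is independent of $(\varphi,\nabla\varphi)(p)$. Let $f_p$ be the maximum of the density of this Gaussian vector. Markov's inequality gives

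$$\pi_\ell\lesssim\epsilon^2\int_{\eta_{\min}(U)\ge\epsilon}\frac{f_p}{\mathcal V(U)}\,\mathbb E|\det(2H^\circ+\mathrm i\tau I)|\,dp.\tag{17}$$

**The density.** By (6),

$$f_p=(2\pi)^{-(q+1)/2}\,2^{-(n+k-1)}\,\|\mu\|^{-(m-1)}\det(\Gamma)^{-1/2},\qquad\|\mu\|\ge\ell^{-1/2}.$$

We integrate in singular value coordinates. After the singular vectors are integrated out, the surface measure in $U$ becomes

$$2^{-\ell}\operatorname{vol}\mathrm O(\ell)\prod_{j=d-\ell+1}^d|S^{j-1}|\ \prod_j\eta_j^{d-\ell}\prod_{i<j}|\mu_i-\mu_j|\,d\eta,$$

where $|S^{j-1}|$ is the area of the unit sphere of $\mathbb R^j$, and $\eta$ ranges over ordered positive unit vectors. In the same normalization,

$$\mathcal V(U)=\operatorname{vol}\mathrm O(\ell)\prod_{i<j}(\mu_i+\mu_j)^{1/2}.$$

By (9), the powers $\eta_j^{d-\ell}$ cancel, and the remaining dependence on $\eta$ is bounded by

$$\prod_j\eta_j^{-1}\prod_{i<j}\frac{|\mu_i-\mu_j|}{\mu_i+\mu_j}\le\prod_j\eta_j^{-1}.$$

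The integral of this function over $\eta_j\ge\epsilon$ is $d^{O(\ell)}$, because $\log(1/\epsilon)\le d^2$. Stirling's formula for the areas of the spheres now gives

$$\int_{\eta_{\min}(U)\ge\epsilon}\frac{f_p}{\mathcal V(U)}\,dp\lesssim\Big(\frac{e\ell}m\Big)^{m/2}\Big(\frac e{2d}\Big)^{n/2}d^{-k/2}.\tag{18}$$

**The determinant.** A polynomial $P$ of degree $q$ satisfies $|P(\mathrm i\tau/2)|\le e\max_{[-q\tau,q\tau]}|P|$, and this maximum is at most $O(q^2)$ times the mean of $|P|$ on the interval. These are the Bernstein and Nikolskii inequalities [4]. Hence

$$\mathbb E|\det(2H^\circ+\mathrm i\tau I)|\lesssim2^{m+n}\sup_{|\xi|\le d^{-6}}\mathbb E|\det(H^\circ+\xi I)|.$$

Condition on $G$ and apply Lemma 1 with $m-1$ columns and $x=y\ell\sqrt{2(d-\ell)}$. The parameter $y$ is chosen below and satisfies $d^{-2}\le y=O(1)$.

The upper block of $\Gamma^\circ$ has dimension $k-1$ and trace at most $k/\ell$. By the arithmetic-geometric mean inequality, it contributes at most $(3x/\ell)^{k-1}$.

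The lower block contributes $\prod_j\det(G+(\xi+\zeta\mu_j/2)I)$. This is a polynomial of degree $n$ in $\zeta$, so its maximum modulus on $|\zeta|=x$ is at most $n+1$ times its mean modulus there.

For fixed $\zeta$, apply Hölder's inequality and Lemma 2 with $N=d-\ell$. The rescaled shifts have moduli at most $y\ell\mu_j+|\xi|$. Since $u$ is concave and 1-Lipschitz, the average of $u$ over these moduli is at most $u(y)+|\xi|$. Uniformly in $p$, we obtain

$$\mathbb E|\det(2H^\circ+\mathrm i\tau I)|\lesssim2^{m+n}\,m!\,x^{-m}\Big(\frac x\ell\Big)^k\Big(\frac d2\Big)^{n/2}e^{nu(y)}\Big(\frac d\ell\Big)^k.\tag{19}$$

**Conclusion.** Substituting (18) and (19) into (17) gives

$$\pi_\ell\lesssim\epsilon^2\,e^{n(u(y)+1/2)}\Big(\frac{2m}{ey^2n}\Big)^{m/2}\Big(\frac{yd}\ell\Big)^k.\tag{20}$$

Set $n_*=dr_*$ and $\alpha=m/n_*\le1-c$, and choose

$$y=y_*\sqrt{n_*/n},\qquad y_*=\alpha/\sqrt{1-\alpha}.$$

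By (11), $u(y_*)+\frac12=\frac12(\alpha-\log(1-\alpha))$. The function $u+\frac12$ is concave and vanishes at zero, so $n(u(y)+\frac12)\le n_*(u(y_*)+\frac12)$. The product of the two middle factors in (20) is therefore at most

$$\big(2^m\alpha^{-m}(1-\alpha)^{m-n_*}\big)^{1/2}\le\sqrt{(n_*+1)\Lambda}.$$

Since $y=O(m/n)$, the last factor in (20) is $O(m/\ell^2)^k$. Recalling that $\ell^2\le2m$, we reach

$$\sum_{\ell\le r_*}\pi_\ell\le\epsilon^2\sqrt\Lambda\,\exp\Big(O\big(\min(m,r_*^2\log d)+r_*\log d\big)\Big).$$

If $r_*\le\sqrt m/\log d$, the exponent is $o(m)$, while $\log\Lambda\ge m\log2$. Otherwise the exponent is $O(m)$, while $\log\Lambda\ge\frac13m\log d$. In both cases the sum is at most $\Lambda^{-2\delta+o(1)}\to0$. ∎

## G Proof of Lemma 4

Let $p,p'$ be independent planted pairs and let $\theta=1-\epsilon^2$. A Gaussian integral shows that the second moment of the likelihood ratio of $\mathbb Q_\epsilon$ is $\mathbb EQ$, where

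$$Q=\det(I-\theta^2P_{E_p}P_{E_{p'}})^{-1/2}.$$

It suffices to prove that $\mathbb EQ\le1+o(1)$.

**Geometry of two pairs.** Write $X=WMW^\top$ and $k=r(r+1)/2$. Primes refer to $p'$. Changing the sign of $v'$ if needed, assume that $s=\langle v,v'\rangle\ge0$.

Choose bases of the two column spaces so that $W^\top W'=\Theta=\operatorname{diag}(t_i)$ with $t_i\in[0,1]$. The law of $M$ is invariant under orthogonal conjugation, so $M,M'$ remain independent of each other and of $(s,\Theta)$. Define

$$a=1-s^2,\qquad b_i=1-t_i^2,\qquad b=\frac1r\sum_ib_i,\qquad h=a+b-ab,\qquad\omega=\langle X,X'\rangle\ge0.$$

The cosines of the principal angles between the spaces $\mathcal T,\mathcal T'$ in (8) are

$$1\ \ (r^2\text{ times}),\qquad t_it_j\ \ (i\le j),\qquad t_i\ \ (d-2r\text{ times each}).\tag{21}$$

To verify this, split $\mathbb R^d$ into the $r$ planes spanned by corresponding columns of $W,W'$ and their orthogonal complement. In the block of $\mathbb S^d$ belonging to planes $i$ and $j$, the spaces $\mathcal T,\mathcal T'$ are hyperplanes whose unit normals have inner product $\pm t_it_j$. The block belonging to plane $i$ and the complement gives the cosines $t_i$.

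The space $E_p$ is the orthogonal sum of $\{v,v'\}^\perp\otimes X$ and $F=v\otimes\mathcal T+\mathbb R(v'\otimes X)$. Define $F'$ symmetrically. Then

$$Q\le(1-\omega^2)^{-(m-2)/2}\Delta_\theta^{-1/2},\qquad\Delta_\theta:=\det(I-\theta^2P_FP_{F'}).\tag{22}$$

**Nearly orthogonal pairs.** Let $\mathcal G=\{s^2\le\gamma,\ 1-b\le\gamma\}$ for a small absolute constant $\gamma>0$. Put $x=ms^2$ and $y=dr(1-b)=d\|W^\top W'\|^2$.

In orthonormal bases, the cross-Gram matrix of $F,F'$ is $s$ times that of $\mathcal T,\mathcal T'$, bordered by one row and one column. The border has squared norm at most

$$\|P_{\mathcal T}X'\|^2+\|P_{\mathcal T'}X\|^2+\omega^2=O(1-b).$$

Also $\omega\le2(1-b)$. On $\mathcal G$, all principal cosines between $E_p$ and $E_{p'}$ are therefore at most $1/2$, and $\log Q$ is at most the sum of their squares. By (21),

$$\log Q=O\big(s^2r^2+s^2y+(1-b)+m(1-b)^2\big)\quad\text{on }\mathcal G.$$

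Let $y_0=r^2\sqrt{\log d}$. Using $r^2\log d=o(m)$, $m=O(d)$, $m\le dr$ and $y\le\gamma dr$, this bound becomes

$$\log Q\le o(1)(1+x)+O(\gamma)(y-y_0)_+.$$

The variables $x$ and $y$ are independent. The moments of $x$ are at most those of $\chi_1^2$, so $\mathbb Ee^{x/4}\le\sqrt2$.

To treat $y$, realize the originally sampled $W'$ as the polar factor of a standard Gaussian matrix $J$. Then $\mathbb E[J\,|\,W']=(1-o(1))\sqrt d\,W'$, and Jensen's inequality gives $\mathbb Ee^{y/8}\le\mathbb Ee^{\chi^2_{r^2}/4}=2^{r^2/2}$. Hence $\mathbb Ee^{(y-y_0)_+/8}\to1$. For small enough $\gamma$, we conclude that

$$\mathbb E[Q\mathbf 1_{\mathcal G}]\le1+o(1).\tag{23}$$

**A bound for all pairs.** By (21),

$$\bar\Delta:=\det(I-s^2P_{\mathcal T}P_{\mathcal T'})\ge a^{r^2+k}\prod_i(a+b_i-ab_i)^{d-2r}.\tag{24}$$

Let $X_\perp=X-P_{\mathcal T'}X$, $X'_\perp=X'-P_{\mathcal T}X'$ and $\Sigma=\operatorname{diag}(\sqrt{b_i})$. Write $W'=W\Theta+V\Sigma$, where the columns of $V$ are orthonormal and orthogonal to those of $W$, and set $V'=V\Theta-W\Sigma$. Then

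$$X'_\perp=V\Sigma M'\Sigma V^\top,\qquad X_\perp=V'\Sigma M\Sigma V'^\top,\qquad\|V-V'\|_{\rm op}^2\le2rb.\tag{25}$$

The eigenvalues of $\sqrt r\,M$ and $\sqrt r\,M'$ are $1+O(d^{-4})$. Thus $\|X_\perp\|$ and $\|X'_\perp\|$ lie in $[b/2,rb]$.

An orthonormal basis of $v\otimes\mathcal T$, together with $v'\otimes X$, is a basis of $F$ with Gram determinant $a$. The same holds for $F'$. Group the union of these two bases according to the first factor $v$ or $v'$. Its Gram determinant gives

$$\Delta_1=a^{-2}\|X_\perp\|^2\|X'_\perp\|^2\det\big(I-s^2P_{\mathcal T+\mathbb RX'}P_{\mathcal T'+\mathbb RX}\big).$$

After a row and a column are added to a matrix, its $(i+2)$-th singular value is at most the original $i$-th. The last determinant is therefore at least $a^2\bar\Delta/(1-s^2\min_it_i^4)$. Since $1-s^2\min_it_i^4\le a+2rb\le4rh$, we get

$$\Delta_1\ge\frac{b^4\,\bar\Delta}{64rh}.\tag{26}$$

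Next consider the vectors

$$v'\otimes X+v\otimes P_{\mathcal T}X'\in F,\qquad v\otimes X'+v'\otimes P_{\mathcal T'}X\in F'.$$

The first has norm at least $1+s\omega\ge1$, and their difference is $v'\otimes X_\perp-v\otimes X'_\perp$. By (25), the smallest principal angle $\psi$ between $F$ and $F'$ satisfies

$$\sin^2\psi=O(r^3b^2h\,\Xi),\qquad\Xi:=1+\frac{\|M-M'\|^2}{2b}.$$

Each factor of $\Delta_\theta$ is at least the corresponding factor of $\Delta_1$, and also at least $\epsilon^2$. So $\Delta_\theta\ge\Delta_1\max(1,\epsilon^2/\sin^2\psi)$, and (26) yields

$$\Delta_\theta^{-1/2}\le O(r^2)\,\bar\Delta^{-1/2}\,\Xi^{1/2}\,\frac hb\,\min(b^{-3/2},\epsilon^{-1}).\tag{27}$$

For the other factor in (22), use the identity

$$2(1-\omega)=\sum_{i,j}(M_{ij}^2+M_{ij}'^2)(1-t_it_j)+\sum_{i,j}t_it_j(M_{ij}-M'_{ij})^2$$

and the bounds $(b_i+b_j)/2\le1-t_it_j\le rb$. They give $1-\omega\ge(1-O(d^{-4}))\,b\,\Xi$. We also have $\omega\ge(1-O(d^{-4}))(1-b)$. Hence

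$$(1-\omega^2)^{-(m-2)/2}\le2\big(b(2-b)\Xi\big)^{-(m-2)/2}.\tag{28}$$

**Integration.** The matrix $M'_0$ has density at most $d^{O(r^2)}$ in dimension $k-1$, and $\|M_0-M_0'\|=O(\sqrt r)\|M-M'\|$. Rescaling by $\sqrt b$ gives

$$\mathbb E_{M'}\,\Xi^{-(m-3)/2}\le d^{O(r^2)}b^{(k-1)/2}.\tag{29}$$

The density of $a$ is $O(\sqrt m)\,a^{(m-3)/2}(1-a)^{-1/2}$. The vector $(b_i)$ has the Jacobi law, proportional to $\prod_ib_i^{(d-2r)/2}\,d\pi$, where

$$d\pi=\prod_{i<j}|b_i-b_j|\prod_i\frac{db_i}{\sqrt{b_i(1-b_i)}}.$$

The normalizing factor is at most $d^{O(r^2)}$, as one sees by restricting the $b_i$ to separated subintervals of $[1-1/d,1]$. Since $b_i\le rb$, we also have $\pi\{b\le\beta\}\le d^{O(r^2)}\beta^{r^2/2}$.

We always have $Q\le\epsilon^{-\dim E_p}\le e^{d^4}$. By the densities above, the region $\min(a,b)\le e^{-d^4}$ therefore contributes $o(1)$ to $\mathbb EQ$. Outside this region, a dyadic decomposition in $b$ shows that the measure

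$$\frac{da}{a\sqrt{1-a}}\cdot\frac{d\pi}{b^{r^2/2}}$$

has total mass at most $d^{O(r^2)}$.

The function $t\mapsto\log(t/(a+t-at))$ is concave, so $\prod_i\big(b_i/(a+b_i-ab_i)\big)\le(b/h)^r$. Combining this with (22), (24) and (27)–(29), we find

$$\mathbb E[Q\mathbf 1_{\mathcal G^c}]\le o(1)+d^{O(r^2)}\sup_{\mathcal G^c}\ \Psi\cdot\min(b^{-3/2},\epsilon^{-1}),\tag{30}$$

where

$$\Psi^2=\Big(\frac a{h(2-b)}\Big)^{m_1}\Big(\frac bh\Big)^{n_1-m_1},\qquad m_1=m-1-r^2-k,\qquad n_1=r(d-2r)-2.$$

Note that $a,b\le h$, and that $n_1-m_1\ge3$ by (4). There are two cases.

Suppose that $h\ge d^{-2}$. Then $b^{-3/2}\le d^3(b/h)^{-3/2}$. On $\mathcal G^c$, either $2-b\ge1+\gamma$ or $a/h\le1-s^2b\le1-\gamma/2$. The expression in the supremum is thus at most $d^3e^{-c_1m}$ for a constant $c_1>0$.

Suppose that $h<d^{-2}$. Then $a/h+b/h\le1+d^{-2}$ and $2-b\ge2-d^{-2}$. Therefore

$$\Psi^2\le O(1)\,2^{-m_1}\max_{0\le t\le1}t^{m_1}(1-t)^{n_1-m_1}\le O(1)\,2^{-m_1}\binom{n_1}{m_1}^{-1}\le\frac{d^{O(r^2)}}\Lambda.$$

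The right-hand side of (30) is at most $o(1)+d^{O(r^2)}(e^{-c_1m}+\Lambda^{-\delta})$, which tends to zero because $r^2\log d=o(m)$. Together with (23), this proves the lemma. ∎

## H Proof of Lemma 5

Condition on the planted pair $p=(v,U)$ and use the coordinates of Section 2 with $\ell=r$. Planting does not change the law of $B^\circ$. W.h.p., $\|B^\circ\|\le d^2$ and $\|B^1\|\le d^2\epsilon$.

**The Hessian is invertible.** All $\mu_j$ are at least $1/(2r)$. On $U^\perp$, the conditional covariance $\Gamma^\circ$ is the inverse of a compression of $\Gamma^{-1}$, so its eigenvalues are at least $1/(4r)$.

The matrix $Y$ has more rows than columns, and its upper block has $k-1\le m-1$ rows. By standard bounds for Gaussian matrices, both have smallest singular value at least $1/\mathrm{poly}$ w.h.p. (The upper block is empty if $r=1$.) It follows that the lower block of every $z\in\ker Y^\top$ has norm at least $\|z\|/\mathrm{poly}$.

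Write $G$ as its traceless part plus $gI/\sqrt{d-r}$, where $g$ is an independent standard normal variable. Each eigenvalue of the compression of $T$ to $\ker Y^\top$ increases with $g$ at a rate of at least $1/\mathrm{poly}$. By a union bound, all these eigenvalues have modulus at least $1/\mathrm{poly}$ w.h.p.

A linear system with the matrix (10) can be solved successively for the component of $Z$ in the range of $Y$, for its component in $\ker Y^\top$, and for $w$. Each step loses a polynomial factor. Hence $\|(H^\circ)^{-1}\|_{\rm op}\le\mathrm{poly}$.

**First claim.** Consider $h\mapsto\varphi(p+h)$ on $\mathcal H_p$. At zero, its value and gradient are at most $\mathrm{poly}\cdot\epsilon$, and its Hessian is within $\mathrm{poly}\cdot\epsilon$ of $2H^\circ$. Its third derivative is at most $\mathrm{poly}$ nearby.

Since $\epsilon$ is smaller than every inverse power of $d$, the Newton-Kantorovich theorem gives a stationary point with $\|h\|\le\mathrm{poly}\cdot\epsilon$. The gradient $\nabla\varphi(p+h)$ lies in $\mathcal H_{p+h}$ and is orthogonal to $\mathcal H_p$. By (7), it vanishes. Also $|\varphi(p+h)|\le\mathrm{poly}\cdot\epsilon$.

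**Second claim.** Using only $Y$, choose unit matrices $Z_1,Z_2,\dots\in\ker Y^\top$ supported on the lower block, with $Z_i^\top Z_j=0$ for $i\ne j$. Each choice imposes at most $r^2$ further linear conditions. We can therefore choose at least $(r(d-r)-m)/r^2\to\infty$ of them.

The matrices $Z_jZ_j^\top$ are mutually orthogonal. Thus the numbers $\langle Z_j,TZ_j\rangle$ are independent centered Gaussians, with variances at least $1/r$. W.h.p., we find unit vectors $z_\pm\in\ker Y^\top$ with

$$\pm\langle z_\pm,Tz_\pm\rangle\ge r^{-1/2}.$$

For small $z\in\ker Y^\top$ and $w\in\mathbb R^{m-1}$, set $\tilde U=U+z+Yw$. The equations $\langle B_i,\tilde U\tilde U^\top\rangle=0$ for $i\ge2$ read

$$2Y^\top Yw+(\text{quadratic terms in }z+Yw)+(\text{terms from }B^1)=0.$$

For $\|z\|\le1/\mathrm{poly}$, the contraction principle gives a continuous solution $w(z)$ with $\|w(z)\|\le\mathrm{poly}\cdot(\epsilon+\|z\|^2)$. Since $B_1^\circ U=0$, the remaining constraint satisfies

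$$\big|\langle B_1,\tilde U\tilde U^\top\rangle-\langle z,Tz\rangle\big|\le\mathrm{poly}\cdot(\epsilon+\|z\|^3).$$

For a large constant $K$, this constraint takes opposite signs at $z=d^K\sqrt\epsilon\,z_+$ and $z=d^K\sqrt\epsilon\,z_-$. It therefore vanishes somewhere on the segment between them. At that point, $B(\tilde U\tilde U^\top)=0$ and $\|\tilde U-U\|\le\mathrm{poly}\cdot\sqrt\epsilon$, so $\|B_1\tilde U\|\le\mathrm{poly}\cdot\sqrt\epsilon$. Taking $U'=\tilde U/\|\tilde U\|$ finishes the proof. ∎
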